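# A short proof of the convergence rate of ridge regression in the functional concurrent model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Manrique, Crambes and Hilgert obtained a rate of convergence in probability, in $L^2(\mathbb R)$, for the ridge estimator in the functional concurrent model. We prove their theorem, under its original hypotheses, from one pointwise inequality and the formula for the variance of a sample mean. The proof gives an explicit mean square bound for every sample size and every regularization parameter. Beyond the standing hypotheses of the model, this bound needs only an integrable fourth moment of the covariate $X$ and the square integrability of $\beta/\mathbb E|X|^2$, where $\beta$ is the unknown coefficient. We also give a short proof of their consistency theorem, after a necessary correction to its support hypothesis.

**MSC 2020 subject classifications:** Primary 62R10, 62G20; secondary 62J07.

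**Keywords and phrases:** Functional data, concurrent model, ridge regression, source condition.

## 1. Introduction

Among the regression models of functional data analysis, the concurrent model is the one in which the response at time $t$ depends on the covariate only through its value at the same time (Ramsay and Silverman [7, Ch. 14]). Without intercept it reads

$$Y(t)=\beta(t)X(t)+\epsilon(t),\qquad t\in\mathbb R. \tag{1.1}$$

Here $X$, $Y$ and the noise $\epsilon$ are complex random functions, and $\beta$ is unknown. Estimation on the whole line is ill-posed, because $\varphi(t):=\mathbb E|X(t)|^2$ decays at infinity and may have zeros.

Manrique, Crambes and Hilgert [5] estimate $\beta$ by applying ridge regression (Hoerl and Kennard [3]) at each $t$; see also the conference paper of Hilgert et al. [2]. Their main theorem [5, Theorem 3.5] gives a rate in $L^2(\mathbb R)$ that allows $\varphi$ to vanish at points where $\beta$ does not. Its proof slices the line along dyadic level sets of $\varphi$, uses a second family of level sets near each such zero, and controls the pieces with the central limit theorem in $L^2$. We know of no other proof in the literature.

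Our purpose is to show that none of these steps is needed. We compare the random shrinkage factor of the estimator with its population version, and this single comparison treats the zeros and the tails of $\varphi$ together.

The device is borrowed from kernel ridge regression. There, Smale and Zhou [8] compare the estimator with the population ridge solution, and Lin, Guo and Zhou [4] work with the identity $A^{-1}-B^{-1}=B^{-1}(B-A)A^{-1}$, whose scalar case we use. Bounding the population bias through a source condition is also classical; see Engl, Hanke and Neubauer [1] and, for multiplication operators, Mathé, Nair and Hofmann [6]. The error decomposition and the two variance computations below already appear in [5]. Our contribution is the observation that these ingredients, applied pointwise, give the whole theorem. No result of the works just cited is used in the proofs.

Section 2 fixes the setting. Section 3 states the results, among which Theorem 3.4 is the main theorem of [5], strengthened to mean square. Section 4 concludes, and Section 5 contains the proofs.

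## 2. Estimator and hypotheses

### 2.1. The ridge estimator

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$, with noises $\epsilon_i$. For a deterministic $\lambda_n>0$, the estimator of [5] is

$$\hat\beta_n:=\frac{\sum_{i=1}^nY_iX_i^*}{\sum_{i=1}^n|X_i|^2+\lambda_n}, \tag{2.1}$$

where $^*$ denotes complex conjugation.

### 2.2. Notation and standing hypotheses

We write $L^2=L^2(\mathbb R,\mathbb C)$, and $C_0$ for the continuous functions vanishing at infinity, with the supremum norm. As in [5], $\operatorname{supp}f:=\{t:f(t)\ne0\}$, with no closure taken. The general hypotheses of [5] are in force throughout:

- **(H1)** $X$ and $\epsilon$ are independent, take values in $C_0\cap L^2$, and $\mathbb E\epsilon=0$.
- **(H2)** $\beta\in C_0\cap L^2$.
- **(H3)** The $C_0$ and $L^2$ norms of $X$ and of $\epsilon$ have finite second moments.

The covariate need not be centered. By (H3) and dominated convergence, $\varphi=\mathbb E|X|^2$ is continuous, so $\operatorname{supp}\varphi=\operatorname{supp}\mathbb E|X|$ is open. We set

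$$Z:=\{t:\beta(t)\neq0,\ \varphi(t)=0\},\qquad \sigma^2:=\mathbb E\int_{\mathbb R}|\epsilon X|^2,\qquad \kappa^2:=\mathbb E\int_{\mathbb R}|X|^4 .$$

By independence, $\sigma^2\le\mathbb E\|\epsilon\|_{C_0}^2\,\mathbb E\|X\|_{L^2}^2<\infty$. The labels (A1)–(A6) below agree with those of [5].

## 3. Asymptotic properties of the estimator

Put

$$h:=\frac{\lambda_n}{n},\qquad S_n:=\frac1n\sum_{i=1}^n|X_i|^2,\qquad U_n:=\frac1n\sum_{i=1}^n\epsilon_iX_i^* .$$

Substituting (1.1) in (2.1) splits the error into a noise term and a bias term:

$$\hat\beta_n-\beta=\frac{U_n}{S_n+h}-\frac{h\,\beta}{S_n+h}. \tag{3.1}$$

### 3.1. Consistency

**Theorem 3.1.** *Assume (H1)–(H3) and*

- **(A2)** *$\lambda_n/n\to0$ and $\sqrt n/\lambda_n\to0$.*

*Then $\mathbb E\|\hat\beta_n-\beta\mathbf 1_{\{\varphi>0\}}\|_{L^2}^2\to0$. In particular, $\|\hat\beta_n-\beta\|_{L^2}\to0$ in probability if and only if $Z$ has Lebesgue measure zero.*

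**Remark 3.2.** In [5, Theorem 3.1], consistency is asserted under (A2) and

- **(A1)** $\overline{\operatorname{supp}\beta}\subseteq\overline{\operatorname{supp}\varphi}$.

This hypothesis gives $Z\subseteq\partial(\operatorname{supp}\varphi)$, so the assertion follows from Theorem 3.1 whenever that boundary is null. The proof in [5] takes the boundary to be countable, but it can have positive measure, and then (A1) may not suffice.

For example, let $F\subset[0,1]$ be closed, nowhere dense and of positive measure. Take $\beta(t)=e^{-t^2}$, $\epsilon=0$ and $X(t)=\xi\operatorname{dist}(t,F)e^{-t^2}$, where $\xi$ is a random sign. Then (H1)–(H3) hold, and so does (A1), because $\operatorname{supp}\varphi=\mathbb R\setminus F$ is dense. Yet $\hat\beta_n=0$ on $F$, so $\|\hat\beta_n-\beta\|_{L^2}\ge\|\beta\|_{L^2(F)}>0$ for all $n$.

The rate theorem of [5] needs no such correction, since its hypotheses force $Z$ to be countable.

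### 3.2. Rate of convergence

We begin with a bound that holds at every sample size.

**Theorem 3.3.** *Assume (H1)–(H3) and*

- **(A3)** *$\kappa<\infty$,*
- **(SC)** *$\beta=\varphi w$ almost everywhere, for some $w\in L^2$.*

*Then, for every $n\ge1$ and every $\lambda_n>0$,*

$$\Big(\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2\Big)^{1/2}\le\|w\|_{L^2}\,\frac{\lambda_n}{n}+\big(\sigma+\kappa\|\beta\|_{C_0}\big)\frac{\sqrt n}{\lambda_n}. \tag{3.2}$$

The main theorem of [5] is a special case. To state it, let $C_{\beta,\partial X}:=\operatorname{supp}\beta\cap\partial(\operatorname{supp}\varphi)$.

**Theorem 3.4** ([5, Theorem 3.5], in mean square). *Assume (H1)–(H3), (A1), (A3) and the following.*

- **(A4)** *The function $\beta/\varphi$ is square integrable on $\overline{\operatorname{supp}\beta}\setminus\partial(\operatorname{supp}\varphi)$.*
- **(A5)** *For some positive constants $\alpha,M_0,M_1,M_2,L_I$, each $p\in C_{\beta,\partial X}$ has an open neighborhood $J_p\subset\operatorname{supp}\beta$ of length less than $L_I$, and*
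  - *(a) $\varphi(t)\ge|t-p|^\alpha$ on $J_p$ and $\|1/\varphi\|_{L^2(J_p\setminus\{p\})}\le M_0$, for each $p$;*
  - *(b) $\sum_p\|\beta\|^2_{C_0(J_p)}<M_1$;*
  - *(c) $|\beta|/\varphi<M_2$ on $\operatorname{supp}\beta\setminus\bigcup_pJ_p$.*
- **(A6)** *$\lambda_n=n^{1-1/(4\alpha+2)}$.*

*Let $\gamma:=\min\big[\frac1{4\alpha+2},\ \frac12-\frac1{4\alpha+2}\big]$. Then*

$$\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2=O(n^{-2\gamma}),\qquad\text{and hence}\qquad\|\hat\beta_n-\beta\|_{L^2}=O_P(n^{-\gamma}).$$

**Remark 3.5.** Of (A5), the proof uses only that $\varphi>0$ on $J_p\setminus\{p\}$. The exponent $\alpha$ therefore enters the rate only through the choice (A6). If that choice is replaced by $\lambda_n=n^{3/4}$, the same proof gives the rate $n^{-1/4}$ for every $\alpha$. This is faster than $n^{-\gamma}$ unless $\alpha=1/2$, and it requires no knowledge of $\alpha$.

**Remark 3.6.** The level sets in [5] serve to show that the bias term of (3.1) is by itself $O_P(\lambda_n/n)$. The theorem does not need this intermediate estimate. Its rate already contains $\sqrt n/\lambda_n$, on account of the noise, so the bias may be allowed an extra error of that order. This allowance covers the cost of replacing $S_n$ by $\varphi$.

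### 3.3. Further results

Hypothesis (A4bis) of [5] asks that $(|\beta|/\varphi)\mathbf 1_{\operatorname{supp}\beta}$ belong to $L^2\cap L^\infty$. Membership in $L^2$ alone gives (SC), so (3.2) contains Corollary 3.9 and Theorem 3.11 of [5], without the $L^\infty$ condition. The next statement contains Theorems 3.10 and 4.4 of [5].

**Corollary 3.7.** *Assume (H1)–(H3) and (A3).*

1. *For every compact $K\subset\operatorname{supp}\varphi$, inequality (3.2) holds with $L^2(K)$ in place of $L^2$ and with $w=\beta/\varphi$.*
2. *Assume also (SC). Let $\tilde\beta_n$ be the estimator (2.1) with $\lambda_n$ replaced by a continuous function $\Lambda_n$ such that $0<m_n\le\Lambda_n(t)\le b\,m_n$ for all $t$. Here $b\ge1$ is a constant, while $\Lambda_n$ and $m_n$ may depend measurably on the data. Then*
$$\|\tilde\beta_n-\beta\|_{L^2}=O_P\Big(\max\Big[\frac{m_n}{n},\frac{\sqrt n}{m_n}\Big]\Big).$$

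## 4. Conclusions

Under the standing hypotheses and (A2), the ridge estimator is consistent exactly when $\beta$ vanishes almost everywhere on the zero set of $\varphi$. With an integrable fourth moment and the source condition (SC), its root mean square error is $O(\lambda_n/n+\sqrt n/\lambda_n)$. No further information about the zeros or the tails of $\varphi$ is required. These rates are upper bounds, and we make no claim about their optimality.

## 5. Proofs

The proof of the rate theorem occupies Sections 5.2 and 5.3 and does not depend on the other two subsections. All random functions involved have continuous paths, so they are jointly measurable on $\Omega\times\mathbb R$.

### 5.1. Proof of Theorem 3.1

By (3.1),

$$\hat\beta_n-\beta\mathbf 1_{\{\varphi>0\}}=\frac{U_n}{S_n+h}-\beta R_n,\qquad R_n:=\frac{h}{S_n+h}-\mathbf 1_{\{\varphi=0\}}.$$

Each $U_n(t)$ is a mean of $n$ centered i.i.d. variables, so $\mathbb E\|U_n\|_{L^2}^2=\sigma^2/n$. The expected squared norm of the first term is thus at most $\sigma^2n/\lambda_n^2$, which tends to $0$.

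Fix $t$. If $\varphi(t)=0$, then $S_n(t)=0$ and $R_n(t)=0$ almost surely. If $\varphi(t)>0$, then $R_n(t)\to0$ almost surely, by the scalar law of large numbers and $h\to0$. Since $|\beta R_n|\le|\beta|$, dominated convergence on $\Omega\times\mathbb R$ gives $\mathbb E\|\beta R_n\|_{L^2}^2\to0$.

This proves the first claim. It follows that $\|\hat\beta_n-\beta\|_{L^2}\to\|\beta\|_{L^2(Z)}$ in probability, and this limit vanishes exactly when $Z$ is null. $\square$

### 5.2. Proof of Theorem 3.3

Since $S_n\ge0$ and $\varphi\ge0$,

$$\frac h{S_n+h}=\frac h{\varphi+h}+\frac{h(\varphi-S_n)}{(S_n+h)(\varphi+h)}\le\frac h{\varphi+h}+\frac{|S_n-\varphi|}{h}.$$

At every point where $\beta=\varphi w$ we have $|\beta|/(\varphi+h)\le|w|$, so (3.1) gives

$$|\hat\beta_n-\beta|\le\frac{|U_n|+h|\beta|}{S_n+h}\le h|w|+\frac{|U_n|+\|\beta\|_{C_0}|S_n-\varphi|}{h}. \tag{5.1}$$

For fixed $t$, both $U_n(t)$ and $S_n(t)-\varphi(t)$ are means of $n$ centered i.i.d. variables, the former by (H1). Integrating their variances over $t$ yields

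$$\mathbb E\|U_n\|_{L^2}^2=\frac{\sigma^2}{n},\qquad \mathbb E\|S_n-\varphi\|_{L^2}^2=\frac1n\int_{\mathbb R}\operatorname{Var}\big(|X(t)|^2\big)\,dt\le\frac{\kappa^2}{n}. \tag{5.2}$$

Now take the norm of $L^2(\Omega\times\mathbb R)$ in (5.1). By the triangle inequality and (5.2),

$$\Big(\mathbb E\|\hat\beta_n-\beta\|_{L^2}^2\Big)^{1/2}\le h\|w\|_{L^2}+\frac{\sigma+\kappa\|\beta\|_{C_0}}{h\sqrt n}.$$

This is (3.2), because $h=\lambda_n/n$. $\square$

### 5.3. Proof of Theorem 3.4

We check (SC). Let $w:=\beta/\varphi$ on $\operatorname{supp}\varphi$ and $w:=0$ elsewhere, so that $\beta=\varphi w$ outside $Z$. The open set $\operatorname{supp}\varphi$ does not meet its boundary, so (A4) gives $w\in L^2$.

By (A1), $Z\subseteq C_{\beta,\partial X}$. By (A5a), each $p\in Z$ is the only zero of $\varphi$ in $J_p$. Thus $Z$ is a discrete subset of $\mathbb R$, hence countable, and (SC) holds.

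Under (A6), $\max[\lambda_n/n,\sqrt n/\lambda_n]=n^{-\gamma}$. The mean square bound now follows from (3.2), and the bound in probability from Markov's inequality. $\square$

### 5.4. Proof of Corollary 3.7

For part 1, the function $w=\beta/\varphi$ is continuous on $K$, so it belongs to $L^2(K)$, and (5.1) holds on $K$. Take the norm of $L^2(\Omega\times K)$ and use (5.2).

For part 2, set $h:=m_n/n$. The decomposition (3.1), written with $\Lambda_n/n$, gives

$$|\tilde\beta_n-\beta|\le b\,\frac{|U_n|+h|\beta|}{S_n+h}.$$

The second inequality of (5.1) holds for every outcome and every $h>0$, so it applies to this random $h$. Consequently,

$$\frac{\|\tilde\beta_n-\beta\|_{L^2}}{\max[m_n/n,\ \sqrt n/m_n]}\le b\Big(\|w\|_{L^2}+\sqrt n\,\|U_n\|_{L^2}+\sqrt n\,\|\beta\|_{C_0}\|S_n-\varphi\|_{L^2}\Big).$$

The right side is $O_P(1)$ by (5.2). $\square$
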